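# A test function proof of the topological expansion for circular holes in a shape formulation of the planar obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The functional by which Hintermüller and Laurain identify the active set of a planar obstacle problem is considered. Its topological expansion for a small circular hole is proved by inserting explicit test functions into the weak state equation. No approximation of the perturbed state is constructed and no limit problem is solved. For Lipschitz active sets, square integrable data and a stated normalization of the constants on the inactive islands, the expansion holds at almost every point. The two published formulas for a hole in the inactive set are recovered. For a hole in the active set, centered at the natural value of the state, the published formula has a sign error, which is corrected. Explicit examples are included.

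**Keywords** Linear complementarity problem · Obstacle problem · Test function · Topological derivative

## 1 Introduction

Obstacle problems are the basic example of linear complementarity problems in function space [8]. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with boundary $\Sigma$, let $f\in L^2(\Omega)$, and let $\psi\in H^2(\Omega)$ be positive on $\Sigma$. One seeks $y\in H_0^1(\Omega)$ and $\lambda\in L^2(\Omega)$ with

$$-\Delta y+\lambda=f,\qquad y\le\psi,\qquad \lambda\ge0,\qquad \lambda(y-\psi)=0. \tag{1.1}$$

Hintermüller and Laurain [7] take the active set $\{y=\psi\}$ as the unknown. They attach a state $u$ and a cost $J$ to each candidate set, and update the set by means of the topological derivative of $J$ in the sense of [11]. Their main result is the formula for this derivative [7, Table 1, Theorems 3–5, Sect. A.4]. It is derived by compound asymptotics [9]. A hole in the outer inactive region takes three rounds of limit problems, and a hole in an inactive island takes a further construction. For a hole in the active set the details are omitted.

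The purpose of the present paper is a short and complete proof. To describe the idea, let $B$ be a hole of radius $\varepsilon$ in the inactive set and let $u_\varepsilon$ be the perturbed state. To leading order, the only unknown quantity in the variation of $J$ is the vector $\int_B\nabla u_\varepsilon$. One explicit test function gives a linear equation for it:

$$2\int_B\nabla(u_\varepsilon-u)=\int_B\nabla u_\varepsilon+O(\varepsilon^3). \tag{1.2}$$

Hence $\int_B\nabla u_\varepsilon=2\int_B\nabla u+O(\varepsilon^3)$, and the formula follows. Islands are covered by the same lines. The same test function, together with a truncated Green function, settles the active set.

Several alternatives to compound asymptotics are available, and we briefly compare them with this argument. The adjoint method of [1] uses the first boundary layers of the state and of a perturbed adjoint state, with remainder estimates. The simplest derivations known to us are the Lagrangian ones of Sturm [13] and of Gangl and Sturm [5]; see also [2], and [14] for results at almost every point. They rescale the variation of the state or of an averaged adjoint state, set up a limit problem on the whole space in a Beppo Levi space, and prove convergence to its solution. For a closed formula that problem must then be solved. We retain the energy estimate and the adjoint equation, and replace these further steps by one application of Green's formula. Those methods also cover general holes and nonlinear equations. Ours uses the circular shape, as does the formula to be proved.

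The ingredients are known. The combination of an energy estimate, duality and special test functions is that of Capdeboscq and Vogelius [3], and such test functions go back to Murat and Tartar [10]. In [3] they solve perturbed boundary value problems, and a weak limit has to be taken. Our test function is the classical dipole field of a disc, which serves as a corrector in [7]. The moments over a fixed circle which it produces also occur in the Fourier analysis of Sokołowski and Żochowski [12].

Our statement differs from the printed one in two respects. First, the gradient term in [7, Theorem 4] has the wrong sign, so we prove the corrected formula and give a counterexample to the printed one. Second, unequal weights in $J$ have to enter the adjoint equation. We also make precise the additive constants on the islands, on which $J$ depends.

Section 2 formulates the problem and states the result. Section 3 contains examples and Sect. 4 concludes. As in [7], the proof of the expansion is given in the appendix.

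## 2 Topology optimization

We write $\|\cdot\|_S$ for the norm of $L^2(S)$ and $(z)_S$ for the mean value of $z$ over $S$. Put $g=f+\Delta\psi\in L^2(\Omega)$.

### 2.1 State system and objective

Let $\mathcal A$ be an open Lipschitz set, possibly empty, with $\overline{\mathcal A}\subset\Omega$. Put $\Gamma=\partial\mathcal A$ and $\mathcal I=\Omega\setminus\overline{\mathcal A}$. Let $\mathcal I_1$ be the union of the components of $\mathcal I$ adjacent to $\Sigma$. The other components $\mathcal I_2,\dots,\mathcal I_N$ are the *islands*. Set $m_1=0$ and $m_i=(g)_{\mathcal I_i}$ for $i\ge2$.

A *state* is a function $u\in H^1(\Omega)$ with $u=-\psi$ on $\Sigma$ which solves, in the weak sense,

$$-\Delta u=g-m_i\ \text{ in }\mathcal I_i,\qquad \partial_n(u|_{\mathcal I})=0\ \text{ on }\Gamma,\qquad \Delta u=0\ \text{ in }\mathcal A. \tag{2.3}$$

In the notation of [7], $u=\tilde u$ on $\mathcal I$ and $u=\tilde v$ on $\mathcal A$. States exist and are unique up to elements of $E=\operatorname{span}\{e_2,\dots,e_N\}$. Here $e_i\in H_0^1(\Omega)$ equals $1$ on $\mathcal I_i$, vanishes on the rest of $\mathcal I$, and is harmonic in $\mathcal A$.

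For weights $\alpha_1,\alpha_2>0$ let $F_1(t)=\alpha_1\max(0,t)^2$ and $F_2(t)=\alpha_2\min(0,t)^2$. The objective is

$$J=\Phi(u)+J_3,\qquad \Phi(z)=\int_{\mathcal I}F_1(z)+\int_{\mathcal A}F_2(z),\qquad J_3=\sum_{i=2}^N|\mathcal I_i|\,m_i^2. \tag{2.4}$$

Thus $\Phi(u)$ is the functional $\alpha_1J_1+\alpha_2J_2$ of [7]. For orientation we recall the link with (1.1). The statement and the argument are those of [7, Theorem 1], and they are not used later.

**Proposition 1** *If $y\in H^2(\Omega)$ solves (1.1) with active set $\overline{\mathcal A}$, then $g\ge0$ on $\mathcal A$, and $y-\psi$ is a state with $J=0$. Conversely, if $g\ge0$ on $\mathcal A$ and $J=0$ for a state $u$, then $u+\psi$ solves (1.1).*

*Proof* In the first situation $u=y-\psi\le0$ lies in $H^2(\Omega)$ and vanishes on $\mathcal A$. Hence $\partial_nu=0$ on $\Gamma$ and $g=\lambda\ge0$ on $\mathcal A$. On $\mathcal I$ we have $-\Delta u=g$, so all $m_i$ vanish and $J=0$.

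Conversely, $J=0$ gives $m_i=0$, $u\le0$ on $\mathcal I$ and $u\ge0$ on $\mathcal A$. Then $u=0$ on $\Gamma$, hence on $\mathcal A$, and (1.1) holds with $\lambda=g\chi_{\mathcal A}$. □

### 2.2 Topological derivative

Fix a state $u$. We use the spaces

$$\begin{aligned}
W&=\{z\in H_0^1(\Omega):\ (z)_{\mathcal I_i}=0\text{ for }i\ge2\},\\
V&=\{\phi:\ \phi|_{\mathcal I}\in H^1(\mathcal I),\ \ \phi|_{\mathcal A}\in H_0^1(\mathcal A),\ \ \phi=0\text{ on }\Sigma,\ \ (\phi)_{\mathcal I_i}=0\text{ for }i\ge2\},
\end{aligned}$$

and the form $a(z,\phi)=\int_{\mathcal I\cup\mathcal A}\nabla z\cdot\nabla\phi$. Elements of $V$ may jump across $\Gamma$. By (2.3), $a(u,\phi)=\int_{\mathcal I}g\phi$ for all $\phi\in V$.

Let $h=F_1'(u)$ on $\mathcal I$ and $h=F_2'(u)$ on $\mathcal A$. The *adjoint state* $p\in V$ is defined by

$$a(z,p)=\int_\Omega hz\qquad\text{for all }z\in W. \tag{2.5}$$

This problem is uniquely solvable for every right-hand side in $L^2(\Omega)$. Indeed, on $\mathcal A$ it is the Dirichlet problem for $-\Delta p=h$. Once this is solved, $\int_\Omega hz-\int_{\mathcal A}\nabla z\cdot\nabla p$ is a bounded functional of $z|_{\mathcal I}$ alone, and the Riesz theorem determines $p$ on $\mathcal I$.

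For $z\in H_0^1(\Omega)$, insert $z-\sum_{i\ge2}(z)_{\mathcal I_i}e_i$ into (2.5) and use $a(e_i,p)=0$. This gives the strong form

$$-\Delta p=h\ \text{ in }\mathcal A\cup\mathcal I_1,\qquad -\Delta p=h-\frac1{|\mathcal I_i|}\int_\Omega he_i\ \text{ in }\mathcal I_i\ \ (i\ge2), \tag{2.6}$$

with matching normal derivatives on $\Gamma$. Interior regularity [6] yields $u\in H^2_{\rm loc}\subset C^0$ away from $\Gamma$. Since $h\in H^1(\mathcal I\cup\mathcal A)$, it also yields $p\in H^3_{\rm loc}\subset C^1$ there.

For $\alpha_1=\alpha_2=1$, the function $p$ is the adjoint state $p_v$ of [7] on $\mathcal A$, and $p_u$ on $\mathcal I_1$. On an island, $p_u$ exists exactly when

$$\int_\Omega he_i=0, \tag{2.7}$$

and then $p=\bar p_u$ there. Condition (2.7) is [7, (A.144)]; in the rewritten form [7, (2.41)] the factor $e_i$ is missing on $\mathcal A$. Theorem 1 below does not require (2.7).

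Now let $B$ be the disc of radius $\varepsilon$ about $x_0\in\Omega\setminus\Gamma$, and move $B$ to the opposite set. There are three possibilities.

**Case 1** $x_0\in\mathcal I_1$, and $B$ becomes active.

**Case 2** $x_0\in\mathcal A$, and $B$ becomes a new island.

**Case 3** $x_0\in\mathcal I_i$ with $i\ge2$, and $B$ becomes active.

Let $u_\varepsilon$, $\Phi_\varepsilon$ and $J_{3,\varepsilon}$ refer to the new configuration. We fix the constants on the old islands by keeping the mean values:

$$u_\varepsilon-u\in W. \tag{2.8}$$

In Case 2 there is one more constant. In [7, Sect. A.2] the value on the hole is taken to be asymptotically $u(x_0)$. We make this precise by requiring

$$\delta_\varepsilon:=(u_\varepsilon)_{\partial B}-u(x_0)=o(\varepsilon^2|\ln\varepsilon|), \tag{2.9}$$

for instance $\delta_\varepsilon=0$.

Since $g$ is only square integrable, point values need a meaning. We call $x_0\in\Omega\setminus\Gamma$ *regular* if

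$$\|g-g(x_0)\|_B+\|\nabla u-\nabla u(x_0)\|_B=o(\varepsilon). \tag{2.10}$$

Almost every point is regular, by Lebesgue's differentiation theorem. So is every point of $\Omega\setminus\Gamma$ at which $g$ is continuous, because $g$ is bounded near such a point and hence $u$ is $C^1$ there.

**Table 1** The topological derivatives, with all functions evaluated at $x_0$

| | $\mathcal T_\Phi$ | $\mathcal T_3$ |
|---|---|---|
| Case 1 | $2\nabla u\cdot\nabla p-gp-F_1(u)+F_2(u)$ | $0$ |
| Case 2 | $-2\nabla u\cdot\nabla p+F_1(u)-F_2(u)$ | $g^2$ |
| Case 3 | $2\nabla u\cdot\nabla p-(g-m_i)p-F_1(u)+F_2(u)$ | $m_i(m_i-2g)$ |

**Theorem 1** *Let $u$ be a state and $x_0$ a regular point. Let $u_\varepsilon$ satisfy (2.8) and, in Case 2, (2.9). Then, as $\varepsilon\downarrow0$,*

$$\Phi_\varepsilon(u_\varepsilon)=\Phi(u)+\pi\varepsilon^2\mathcal T_\Phi(x_0)+o(\varepsilon^2),\qquad J_{3,\varepsilon}=J_3+\pi\varepsilon^2\mathcal T_3(x_0)+o(\varepsilon^2), \tag{2.11}$$

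*with $\mathcal T_\Phi$ and $\mathcal T_3$ from Table 1. Thus $J$ has the topological derivative $\mathcal T_\Phi+\mathcal T_3$. In Case 2 the first expansion holds at every $x_0\in\mathcal A$.*

For $\alpha_1=\alpha_2=1$, Cases 1 and 3 give Theorems 3 and 5 of [7]. Case 2 gives Theorem 4 of [7] with the opposite sign in front of $2\nabla u\cdot\nabla p$.

Under (2.7), other choices of the constants lead to the same result.

**Proposition 2** *In Cases 1 and 3, Theorem 1 remains true if (2.8) is modified in either of the following ways.*

(a) *The constants of $u_\varepsilon$ are changed by $o(\varepsilon)$ on islands which satisfy (2.7).*

(b) *All islands satisfy (2.7), and the constants of $u_\varepsilon$ are fixed by imposing (2.7) in the perturbed configuration.*

Part (a) includes the choice in [7, Sect. A.3], where the constants move by $O(\varepsilon^2|\ln\varepsilon|)$.

## 3 Examples

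Let $\Omega=\{r<2\}$ and $\mathcal A=\{r<1\}$, where $r=|x|$. Take $f=0$ and $\psi=2-\frac58x_1$. Then $g=0$, there are no islands, and direct substitution shows that

$$\begin{aligned}
u&=x_1-2, & p&=\alpha_2(1-r^2)\bigl(\tfrac14x_1-1\bigr) &&\text{in }\mathcal A,\\
u&=\tfrac12x_1(1+r^{-2})-2, & p&=\alpha_2\bigl(2\ln\tfrac r2-\tfrac1{10}x_1(1-4r^{-2})\bigr) &&\text{in }\mathcal I.
\end{aligned}$$

Note that $u<0$ throughout $\Omega$.

*Example 1* This example checks the sign in Case 2 without using Theorem 1. Let $\alpha_1=\alpha_2=1$, $x_0=0$ and $\delta_\varepsilon=0$. Then $u_\varepsilon=-2$ on $B$, and

$$u_\varepsilon=-2+x_1\frac{1-\varepsilon^2r^{-2}}{1-\varepsilon^2}\qquad\text{for }\varepsilon<r<1.$$

Consequently

$$\Phi_\varepsilon(u_\varepsilon)=4\pi(1-\varepsilon^2)+\frac{\pi}{(1-\varepsilon^2)^2}\int_\varepsilon^1\Bigl(r-\frac{\varepsilon^2}r\Bigr)^2r\,dr=\frac{17\pi}4-\frac92\pi\varepsilon^2+o(\varepsilon^2).$$

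Since $2\nabla u(0)\cdot\nabla p(0)=\frac12$, Table 1 gives $-\frac12-4=-\frac92$, in agreement. The formula of [7, Theorem 4] gives $-\frac72$.

*Example 2* This example concerns the weights. At $x_0=(\frac32,0)$, Table 1 gives the gradient term $2\nabla u\cdot\nabla p=\frac{95}{162}\alpha_2$. The rule [7, (2.33)] applies the weights after an unweighted adjoint equation has been solved, and gives $\frac{95}{162}\alpha_1$. The two agree only if $\alpha_1=\alpha_2$.

## 4 Conclusion

For circular holes in the plane, the topological expansion of $J$ can be read off from the weak state equation, without an asymptotic expansion of the state. The formulas of [7] for holes in the inactive set are confirmed, provided that unequal weights are placed in the adjoint equation. Under the normalization (2.9), the formula for holes in the active set holds after one change of sign. Holes of other shapes, holes centered on $\Gamma$ and rates for the remainder are not treated.

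## Appendix A: Proof of the topological expansion

Let $x_0=0$, write $B_r=\{|x|<r\}$ and $B=B_\varepsilon$, and put $w=u_\varepsilon-u\in W$. Fix $R$ with $\overline{B_R}\subset\Omega\setminus\Gamma$ and let $2\varepsilon<R$. Constants $C$ do not depend on $\varepsilon$.

We need two standard inequalities (compare [4]). If $z\in H^1(B_{2\varepsilon})$ is harmonic in $B$, then

$$\|\nabla z\|_B\le C\|\nabla z\|_{B_{2\varepsilon}\setminus B}. \tag{A.12}$$

Every $z\in H^1(B)$ has an extension $\tilde z\in H_0^1(B_{2\varepsilon})$ with

$$\|\nabla\tilde z\|_{B_{2\varepsilon}}\le C\bigl(\|\nabla z\|_B+|(z)_{\partial B}|\bigr). \tag{A.13}$$

For $\varepsilon=1$ both follow from Poincaré's inequality and the trace and extension theorems. In (A.12) one first subtracts the mean over the annulus. Both inequalities are invariant under dilations of the plane.

For $b\in\mathbb R^2$, our test function is

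$$\zeta(x)=\varepsilon^2\,(b\cdot x)\Bigl(\frac1{\max(|x|,\varepsilon)^2}-\frac1{\max(|x|,R)^2}\Bigr).$$

It is Lipschitz, odd and supported in $\overline{B_R}$, so $\zeta\in V$ in all three cases. On $B$ it equals $(1-\varepsilon^2/R^2)\,b\cdot x$. It is harmonic off the two circles. With $\nu=x/|x|$, its radial derivative drops by $2b\cdot\nu$ across $\partial B$ and rises by $2\varepsilon^2R^{-2}b\cdot\nu$ across $\partial B_R$. Green's formula and the divergence theorem therefore give

$$\begin{aligned}
a(w,\zeta)&=2\int_{\partial B}w\,b\cdot\nu-\frac{2\varepsilon^2}{R^2}\int_{\partial B_R}w\,b\cdot\nu\\
&=2b\cdot\int_B\nabla w+O\bigl(\varepsilon^2\|\nabla w\|_\Omega\bigr).
\end{aligned} \tag{A.14}$$

In Sects. A.1 and A.2 we show that

$$\|w\|_{H^1(\Omega)}=O(\varepsilon),\qquad a(w,\phi)=\pi\varepsilon^2L(\phi)+o(\varepsilon^2) \tag{A.15}$$

for every fixed $\phi\in V$ which is $C^1$ near $0$. Here

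$$L(\phi)=\begin{cases}2\nabla u(0)\cdot\nabla\phi(0)-(g(0)-m_i)\phi(0)&\text{if }0\in\mathcal I_i,\\ -2\nabla u(0)\cdot\nabla\phi(0)&\text{if }0\in\mathcal A.\end{cases}$$

### A.1 Cases 1 and 3: a hole in the inactive set

Let $0\in\mathcal I_i$. Put $m^\varepsilon=0$ if $i=1$, and $m^\varepsilon=(g)_{\mathcal I_i\setminus B}$ otherwise. Then $m^\varepsilon\to m_i$. Since $\phi\in V$ has mean zero on the islands, the perturbed state equation gives

$$a(u_\varepsilon,\phi)-\int_B\nabla u_\varepsilon\cdot\nabla\phi=\int_{\mathcal I}g\phi-\int_B(g-m^\varepsilon)\phi.$$

Subtracting $a(u,\phi)=\int_{\mathcal I}g\phi$, we obtain

$$a(w,\phi)=\int_B\nabla u_\varepsilon\cdot\nabla\phi-\int_B(g-m^\varepsilon)\phi\qquad\text{for all }\phi\in V. \tag{A.16}$$

By (2.10), the norms of $\nabla u$ and $g-m^\varepsilon$ in $L^2(B_{2\varepsilon})$ are $O(\varepsilon)$. We use (A.16) three times.

*Step 1: $\phi=w\chi_{\mathcal I}$.* This choice gives

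$$\|\nabla w\|^2_{\mathcal I\setminus B}=\int_B\nabla u\cdot\nabla w-\int_B(g-m^\varepsilon)w\le C\varepsilon\|w\|_{H^1(\Omega)}.$$

Applying (A.12) to $u_\varepsilon=u+w$, we find $\|\nabla w\|_B\le C(\varepsilon+\|\nabla w\|_{\mathcal I\setminus B})$. Moreover, $w\in W$ is harmonic in $\mathcal A$. Poincaré's inequality on $\mathcal I$ and the boundedness of harmonic extension into $\mathcal A$ thus give

$$\|w\|^2_{H^1(\Omega)}\le C\|\nabla w\|_{\mathcal I}^2\le C\bigl(\varepsilon^2+\varepsilon\|w\|_{H^1(\Omega)}\bigr).$$

Hence $\|w\|_{H^1(\Omega)}=O(\varepsilon)$. In particular, $|\nabla u_\varepsilon|$ and $|g-m^\varepsilon|$ have integrals of order $O(\varepsilon^2)$ over $B$.

*Step 2: $\phi=\zeta$.* The left-hand side of (A.16) is $2b\cdot\int_B\nabla w+O(\varepsilon^3)$ by (A.14). The right-hand side is $b\cdot\int_B\nabla u_\varepsilon+O(\varepsilon^3)$, because $\zeta=O(\varepsilon)$ and $\nabla\zeta=b+O(\varepsilon^2)$ on $B$. As $b$ is arbitrary, this is (1.2), and so

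$$\int_B\nabla u_\varepsilon=2\int_B\nabla u+O(\varepsilon^3)=2\pi\varepsilon^2\nabla u(0)+o(\varepsilon^2). \tag{A.17}$$

*Step 3: $\phi$ fixed and $C^1$ near $0$.* On the right-hand side of (A.16), replace $\phi$ and $\nabla\phi$ by their values at $0$. By Step 1 the error is $o(\varepsilon^2)$. Now (A.17) and (2.10) give (A.15).

### A.2 Case 2: a hole in the active set

Here $w=0$ on $\mathcal I$, so $w\in V$. The mean value property of $u$ gives $(w)_{\partial B}=\delta_\varepsilon$. Testing the Neumann problem on $B$ with $u_\varepsilon$ and using Poincaré's inequality, we get $\|\nabla u_\varepsilon\|_B\le C\varepsilon\|g\|_B=o(\varepsilon)$. Since $u$ is smooth near $0$, it follows that

$$\|\nabla w\|_B=O(\varepsilon),\qquad \int_B\nabla w=-\pi\varepsilon^2\nabla u(0)+o(\varepsilon^2).$$

As $w$ is harmonic in $\mathcal A\setminus\overline B$, the number $a(w,\phi)$ depends only on $\phi|_B$. We may therefore replace $\phi$ by the extension from (A.13), which gives

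$$|a(w,\phi)|\le C\|\nabla w\|_\Omega\bigl(\|\nabla\phi\|_B+|(\phi)_{\partial B}|\bigr)\qquad\text{for all }\phi\in V. \tag{A.18}$$

The choice $\phi=w$ proves $\|w\|_{H^1(\Omega)}=O(\varepsilon)$.

Let $H$ be harmonic in $\mathcal A$ with $H=\ln|x|$ on $\Gamma$. Define $G\in V$ by $G=H-\ln\max(|x|,\varepsilon)$ on $\mathcal A$ and $G=0$ on $\mathcal I$. Since $w\in H_0^1(\mathcal A)$, the function $H$ contributes nothing to $a(w,G)$. Extending $w$ by zero and integrating along rays, we obtain

$$a(w,G)=-\int_{|x|>\varepsilon}\frac{\partial_rw}{|x|}=2\pi\delta_\varepsilon.$$

Now let $\phi\in V$ be $C^1$ near $0$. Take $b=\nabla\phi(0)$ in $\zeta$, and put $\kappa=(\phi)_{\partial B}/(G)_{\partial B}$. As $(G)_{\partial B}=H(0)-\ln\varepsilon$, we have $\kappa|\ln\varepsilon|\to\phi(0)$.

The function $\rho=\phi-\zeta-\kappa G$ has mean zero on $\partial B$, and $\sup_B|\nabla\rho|\to0$. Thus $a(w,\rho)=o(\varepsilon^2)$ by (A.18). With (A.14) we conclude that

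$$a(w,\phi)=-2\pi\varepsilon^2\nabla u(0)\cdot\nabla\phi(0)+2\pi\kappa\delta_\varepsilon+o(\varepsilon^2). \tag{A.19}$$

By (2.9), $\kappa\delta_\varepsilon=o(\varepsilon^2)$, and (A.15) follows. Regularity of $x_0$ was not used.

### A.3 Expansion of $\Phi$

For $q\in C_c^\infty(\Omega)$, let $p_q$ solve (2.5) with $q$ in place of $h$. It is $C^1$ near $0$, so (A.15) gives $\int_\Omega qw=a(w,p_q)=O(\varepsilon^2)$. Thus $w/\varepsilon$ tends to zero as a distribution. It is also bounded in $H_0^1(\Omega)$, and Rellich's theorem yields

$$\|w\|_\Omega=o(\varepsilon).$$

The functions $F_1,F_2$ are convex with Lipschitz derivatives. Hence, for all $z\in L^2(\Omega)$,

$$0\le\Phi(u+z)-\Phi(u)-\int_\Omega hz\le C\|z\|_\Omega^2. \tag{A.20}$$

Further, $\Phi_\varepsilon-\Phi$ is the integral of $\pm(F_2-F_1)$ over $B$, with the minus sign in Case 2. Since $u$ is continuous at $0$,

$$(\Phi_\varepsilon-\Phi)(u+z)=\pm\pi\varepsilon^2(F_2-F_1)(u(0))+o(\varepsilon^2)\qquad\text{whenever }\|z\|_B=o(\varepsilon). \tag{A.21}$$

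Take $z=w$ in (A.20) and (A.21). By (2.5) and (A.15), $\int_\Omega hw=a(w,p)=\pi\varepsilon^2L(p)+o(\varepsilon^2)$. Therefore

$$\Phi_\varepsilon(u_\varepsilon)-\Phi(u)=\pi\varepsilon^2\bigl[L(p)\pm(F_2-F_1)(u(0))\bigr]+o(\varepsilon^2).$$

The bracket is $\mathcal T_\Phi(0)$.

### A.4 Expansion of $J_3$

This computation is as in [7]. In Case 1, $J_3$ does not change. In Case 2 it increases by $|B|(g)_B^2=\pi\varepsilon^2g(0)^2+o(\varepsilon^2)$.

In Case 3 the affected term is $s^2/t$ with $s=\int_{\mathcal I_i}g$ and $t=|\mathcal I_i|$. These decrease by $\pi\varepsilon^2(g(0)+o(1))$ and $\pi\varepsilon^2$, respectively. Since $s/t=m_i$, the term changes by $\pi\varepsilon^2(m_i^2-2m_ig(0))+o(\varepsilon^2)$.

This completes the proof of Theorem 1. □

### A.5 Other choices of the constants

*Proof of Proposition 2* In Cases 1 and 3 the functions $e_i$ are the same before and after the perturbation. So the new state is $u_\varepsilon+d_\varepsilon$ with $d_\varepsilon\in E$. In both (a) and (b), (2.7) gives $\int_\Omega hd_\varepsilon=0$. The term $J_3$ does not depend on the constants.

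For (a), take $z=w+d_\varepsilon$ in (A.20) and (A.21).

For (b), note that (2.7) is the optimality condition for minimizing a convex function over $E$. Thus $0$ minimizes $d\mapsto\Phi(u+d)$, and $d_\varepsilon$ minimizes $d\mapsto\Phi_\varepsilon(u_\varepsilon+d)$.

The first minimizer is unique. Indeed, if $\Phi(u+d)=\Phi(u)$, then equality holds pointwise in the convexity inequality in (A.20). This forces $\max(0,u+d)=\max(0,u)$ on $\mathcal I$ and $\min(0,u+d)=\min(0,u)$ on $\mathcal A$. Adding the two traces on $\Gamma$ gives $d=0$ on $\Gamma$, hence $d=0$.

The perturbed convex functions converge to the unperturbed one locally uniformly on the finite-dimensional space $E$. Hence they have minimizers for small $\varepsilon$, and $d_\varepsilon\to0$. So $\|w+d_\varepsilon\|_B=o(\varepsilon)$. Minimality, (A.21) and the lower bound in (A.20) now give

$$\Phi_\varepsilon(u_\varepsilon)\ \ge\ \Phi_\varepsilon(u_\varepsilon+d_\varepsilon)\ \ge\ \Phi(u)+\pi\varepsilon^2\mathcal T_\Phi(0)+o(\varepsilon^2).$$

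Theorem 1, applied to the left-hand side, finishes the proof. □

*Remark* In Case 2, condition (2.9) cannot be weakened to $O(\varepsilon^2|\ln\varepsilon|)$. If $\delta_\varepsilon=\tau\varepsilon^2|\ln\varepsilon|$, then Sects. A.2 and A.3 still apply, and (A.19) shows that $\mathcal T_\Phi$ gains the term $2\tau p(x_0)$. Where $\nabla u\cdot\nabla p\ne0$, the value printed in [7, Theorem 4] could thus be produced by a shift tuned to the adjoint state, but not by centering the island at $u(x_0)$.
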